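# On the Critical Exponent for Exact Concave Minimization over a Nearly Diagonal Semi-definite Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the number of nonzero diagonal entries of a positive semi-definite matrix under linear equations is known to reduce to concave minimization when every constraint matrix is diagonal. We determine how far this extends on bounded feasible sets. Suppose that at most $\nu\ge1$ constraint matrices are non-diagonal and that, after diagonal matrices are subtracted, their ranges lie in a common subspace of dimension at most $\rho\ge1$. The penalty $\log(x^p+\alpha)$, $0<p\le1$, is exact for small $\alpha$ on every such bounded problem if and only if
$$p\le 2^{-(\rho+\min\{\nu,\rho\})}.$$
This follows from a necessary and sufficient condition for a general class of concave penalties. If rank is minimized instead, one non-diagonal constraint matrix of rank one is enough to rule out every fixed $p$.

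**Keywords.** Cardinality minimization; Exact concave penalty; Diagonal plus low rank matrices; Singularity degree.

## 1 Introduction

A common way to seek a sparse or low rank solution of a convex system is to replace the discrete objective by a concave penalty, such as the log-det function of [6]. The penalty depends on a parameter $\alpha>0$. Convergence of minimizers as $\alpha\to0^+$ is studied in [12, 15]. A stronger property is *exactness*: for all small $\alpha$, the minimizers themselves solve the discrete problem. Exactness over polyhedra is proved in [7, 11]. Sim [12, Theorem 3.1] proves it for the problem of minimizing the number of nonzero diagonal entries over a linear semi-definite feasibility problem, provided that all constraint matrices are diagonal. That proof rests on a polyhedron having finitely many vertices.

In this note, we find what is required of the penalty when the diagonal hypothesis is relaxed and the feasible set is bounded. We measure the departure from diagonal data by the number $\nu$ of non-diagonal constraint matrices and the joint rank $\rho$ of their perturbations. The exponent
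$$\theta(\nu,\rho)=2^{-(\rho+\min\{\nu,\rho\})}$$
turns out to be critical. An admissible penalty, as defined in Section 2, is exact on all such problems precisely when it dominates $x^{\theta(\nu,\rho)}$ near zero, in a sense specified there (Theorem 2.1). The matrix size and the number of diagonal constraints are unrestricted. When the condition fails, the minimizers can have no zero diagonal entry, although $3\rho$ nonzero entries suffice. Both penalties proposed in [12] already fail for $\nu=\rho=1$, where the critical exponent is $1/4$.

Deriving exact penalties from error bounds is a standard technique; see [1] for rank constraints. We use Sturm's error bound [13], whose exponent is determined by the singularity degree. The general bounds on that degree grow with the matrix size or the number of constraints [10, 13]. Lourenço, Muramatsu and Tsuchiya [8] improve them for products of cones with polyhedral factors, but a dense rank one perturbation destroys the product structure. Our main technical result is the bound $\rho+\min\{\nu,\rho\}$ for the systems that arise here, together with an example whose error exponent matches it. Data that are sparse up to a common low rank perturbation are also considered by Tang and Toh [14], who study chordal conversion and ranks of solutions.

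Section 2 proves these results. Section 3 treats the rank objective, for which no positive exponent suffices even when $\nu=\rho=1$. Section 4 concludes.

### 1.1 Notations and Definitions

We write $S^n$ for the real symmetric $n\times n$ matrices and $S^n_+$ for the positive semi-definite ones. The diagonal of $X$ is $\mathrm{diag}(X)$, the diagonal matrix with diagonal $x$ is $\mathrm{Diag}(x)$, and $\|x\|_0$ counts the nonzero entries of $x$. Distances between matrices are in the Frobenius norm.

For $\Omega\subseteq\{1,\dots,n\}$, the space $\Re^\Omega$ consists of the vectors in $\Re^n$ that vanish outside $\Omega$. For a subspace $U$ and $Z\in S^n$, we write $Z|_U$ for the bilinear form $(u,v)\mapsto u^TZv$ on $U$. Derivatives of concave functions are right derivatives, and all minimizers are global.

Matrices $A_1,\dots,A_m\in S^n$ are of **type $(\nu,\rho)$** if at most $\nu$ of them are non-diagonal and there is a single $V\in\Re^{n\times\rho}$ such that
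$$A_i=D_i+VM_iV^T,\qquad D_i\text{ diagonal},\quad M_i\in S^\rho,\quad i=1,\dots,m.$$

## 2 Main Results

Let
$$\mathcal C=\{X\in S^n_+\mid \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m\}$$
be nonempty, and let $X_{11},\dots,X_{NN}$ be the diagonal blocks of $X$ in a fixed partition. The generalized lowest rank problem of [12] is
$$\min_{X\in\mathcal C}\ \sum_{k=1}^N\mathrm{rank}(X_{kk}).\tag{1}$$
Its concave approximation applies a function $f^\alpha$ to the eigenvalues of the blocks:
$$\min_{X\in\mathcal C}\ \sum_{k=1}^N\mathrm{Tr}\,f^\alpha(X_{kk}).\tag{2}$$
When $N=n$, the objective of (2) is $\sum_if^\alpha(X_{ii})$, and (1) becomes
$$\min_{X\in\mathcal C}\ \|\mathrm{diag}(X)\|_0.\tag{3}$$

Call a family $f^\alpha:\Re_+\to\Re$, $0<\alpha\le1$, **admissible** if each member is continuous, concave and strictly increasing, and
$$\varphi_\alpha(x):=\frac{f^\alpha(x)-f^\alpha(0)}{f^\alpha(1)-f^\alpha(0)}\to1\quad\text{as }\alpha\to0^+,\text{ for every }x>0.$$
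The two examples in [12], namely $\log(\beta x+\alpha)$ with $\beta>0$ and $x-1/(x+\alpha)$, are admissible. Replacing $f^\alpha$ by $\varphi_\alpha$ does not change the minimizers of (2). We denote the resulting objective by $F_\alpha$. For each $\lambda>0$, concavity gives
$$0<\varphi_\alpha'(\lambda)\le\frac{\varphi_\alpha(\lambda)-\varphi_\alpha(\lambda/2)}{\lambda/2}\to0\quad\text{as }\alpha\to0^+.\tag{4}$$

The family is **exact** on an instance if there is an $\alpha_0>0$, which may depend on the instance, such that every minimizer of (2) solves (1) whenever $\alpha\le\alpha_0$. For $0<\theta\le1$, consider the following property.

**$(H_\theta)$** For every $\lambda>0$,
$$\inf_{0<x\le1}\frac{f^\alpha(x)-f^\alpha(0)}{(f^\alpha)'(\lambda)\,x^\theta}\to\infty\quad\text{as }\alpha\to0^+.$$

This quotient is unchanged when $f^\alpha$ is replaced by $\varphi_\alpha$. Since $\varphi_\alpha(x)\ge x$ on $[0,1]$, (4) shows that every admissible family has $(H_1)$.

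We first record the cluster point statement of [12, Theorem 2.1] in our setting.

**Proposition 2.1** *Let the family be admissible. If $\alpha_l\to0^+$, $X_l$ minimizes $F_{\alpha_l}$ on $\mathcal C$, and $X_l\to\bar X$, then $\bar X$ solves (1).*

**Proof:** Let $R$ be the objective of (1). Each positive eigenvalue of a block of $\bar X$ is the limit of eigenvalues that eventually exceed some $c>0$, and $\varphi_{\alpha_l}(c)\to1$. Hence, for any $X\in\mathcal C$,
$$R(\bar X)\le\liminf_lF_{\alpha_l}(X_l)\le\lim_lF_{\alpha_l}(X)=R(X).$$
**QED**

In the rest of this section, $N=n$ and $\nu,\rho\ge1$.

We need two known facts about facial reduction. Consider a system $X\in S^n_+$, $\mathrm{Tr}(G_iX)=g_i$, with nonempty solution set $\mathcal F$. Put
$$\mathcal L=\Big\{\sum_iy_iG_i\ \Big|\ \sum_iy_ig_i=0\Big\},$$
and let $U^*$ be the sum of the ranges of the matrices in $\mathcal F$. A **step** from a subspace $U$ chooses $Z\in\mathcal L$ with $Z|_U$ positive semi-definite and nonzero, and replaces $U$ by the kernel $U'$ of $Z|_U$.

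**(F1)** [3, 5] If $U\supseteq U^*$, every step from $U$ gives $U'\supseteq U^*$. A step exists unless $U=U^*$.

**(F2)** ([13]; see also [5, Theorem 4.5.1].) If $U^*$ can be reached from $\Re^n$ in at most $d$ steps, then on each bounded subset of $S^n_+$ there is a constant $\kappa$ such that
$$\mathrm{dist}(X,\mathcal F)\le\kappa\max_i|\mathrm{Tr}(G_iX)-g_i|^{2^{-d}}.$$

The least such $d$ is the singularity degree of the system.

Now let the data be of type $(\nu,\rho)$. Fix $\bar X\in\mathcal C$, let $\Omega=\{i\mid\bar X_{ii}>0\}$, and consider the system
$$X\in\mathcal C,\qquad X_{ii}=0\quad(i\notin\Omega).\tag{5}$$
From here on, $\mathcal F$, $\mathcal L$ and $U^*$ refer to (5). We have $\mathrm{range}(\bar X)\subseteq U^*\subseteq\Re^\Omega$. In particular,
$$\text{no coordinate }i\in\Omega\text{ vanishes identically on a subspace containing }U^*.\tag{6}$$

Let $\mathcal V$ be a set of $\rho$ labels, disjoint from $\Omega$, for the columns of $V$. A label $i\in\Omega$ stands for the functional $u\mapsto u_i$, and a label $j\in\mathcal V$ for $u\mapsto(V^Tu)_j$. For $B\subseteq\Omega\cup\mathcal V$, let $\pi_Bu$ list the values of the functionals in $B$. A form *depends only on $B$* if its value at $(u,v)$ is a bilinear function of $\pi_Bu$ and $\pi_Bv$. Given subspaces $U'\subseteq U\subseteq\Re^\Omega$, write
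$$r(B)=\dim\pi_B(U),\qquad r'(B)=\dim\pi_B(U').$$

The next proposition describes how these dimensions change in one step.

**Proposition 2.2** *Let $W,B_1,\dots,B_s$ be disjoint subsets of $\Omega\cup\mathcal V$, with $s\ge0$, and put $B=B_1\cup\dots\cup B_s$. Let $Z_0,\dots,Z_s$ be symmetric forms on $U$. Assume that $Z_0$ depends only on $W$, and that each $Z_j$, $j\ge1$, is nonzero and depends only on $B_j$. If $Z=Z_0+\dots+Z_s$ has kernel $U'$, then*
$$r'(B\cup W)-\dim U'=r(B\cup W)-\dim U,\tag{7}$$
$$r'(B)+r(B\cup W)-r(W)\le\sum_{j=1}^s(2r(B_j)-1).\tag{8}$$
*In particular, if $W=\emptyset$, then*
$$2r'(B)-\dim U'\le\sum_{j=1}^s(2r(B_j)-1)-\dim U.\tag{9}$$

**Proof:** The space $U\cap\ker\pi_{B\cup W}$ lies in $U'$. Both sides of (7) therefore equal minus its dimension.

Let $H=\bigoplus_{j=1}^s\pi_{B_j}(U)$. Each $Z_j$, $j\ge1$, induces a nonzero form on the corresponding summand. The direct sum $\hat Z$ of these forms has rank at least $s$. The subspaces
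$$P=\pi_B(U'),\qquad Q=\pi_B(U\cap\ker\pi_W)$$
of $H$ have dimensions $r'(B)$ and $r(B\cup W)-r(W)$, respectively. For $u\in U'$ and $v\in U\cap\ker\pi_W$,
$$0=Z(u,v)=\hat Z(\pi_Bu,\pi_Bv).$$
Thus $P$ lies in the $\hat Z$-orthogonal complement of $Q$. That complement has dimension at most $\dim H-\dim Q+\dim\ker\hat Z$. Hence $\dim P+\dim Q\le2\dim H-s$, which is (8). Combining (7) and (8) with $W=\emptyset$ gives (9). **QED**

We count steps using sums of $2r(B)-1$ over a changing partition. Sums of this shape also occur, for a different purpose, in the rigidity theory of Lovász and Yemini [9].

**Proposition 2.3** *The singularity degree of (5) is at most $\rho+\min\{\nu,\rho\}$.*

**Proof:** We first bound the length of any sequence of steps starting at $\Re^\Omega$. We then account for the passage from $\Re^n$ to $\Re^\Omega$.

Along the sequence, we maintain a partition of $\Omega$ into a distinguished set $B_0$, which may be empty, and nonempty sets $B_j$, $j\ge1$. Initially $B_0$ is empty and the other sets are singletons. Sets will only be merged, and $B_0$ will only grow. At the current subspace $U$, define
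$$\Psi=\sum_{j\ge1}(2r(B_j)-1)+r(B_0)+r(B_0\cup\mathcal V)-\dim U,$$
$$h=r(B_0\cup\mathcal V)-r(B_0)=\dim\pi_{\mathcal V}(U\cap\ker\pi_{B_0}).$$
Initially $\Psi=h=\rho_\Omega$, where $\rho_\Omega=\dim V^T(\Re^\Omega)\le\rho$. The last expression for $h$ shows that it is nonnegative and never increases.

By (6), $2r(B_j)-1\ge r(B_j)$ for $j\ge1$. Also,
$$\sum_{j\ge1}r(B_j)+r(B_0\cup\mathcal V)\ge r(\Omega)=\dim U.$$
Hence $\Psi\ge r(B_0)$ throughout. Put $\delta=1$ if the final $B_0$ is nonempty, and $\delta=0$ otherwise. By (6) again, the final value of $\Psi$ is at least $\delta$.

Call a step *diagonal* if its form $Z|_U$ equals $D|_U$ for some diagonal matrix $D$. For any diagonal $D$, let $D^{(j)}$ be its part supported on $B_j$.

*A diagonal step lowers $\Psi$, and hence $\Psi+h$, by at least one.* Let $J=\{j\ge0\mid D^{(j)}|_U\ne0\}$, which is nonempty. Merge the sets $B_j$, $j\in J$, into one set $B$. This becomes the distinguished set if $0\in J$. We can write
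$$\Psi=\Big[\sum_{j\ge0}(2r(B_j)-1)-\dim U\Big]+h+1.$$
The merged set contributes $2r'(B)-1$ to the new bracket, and $r'(B_j)\le r(B_j)$ for the other sets. By (9), the bracket falls by at least one. Since $h$ does not increase, the claim follows.

*A non-diagonal step does not raise $\Psi$, and lowers $\Psi+h$ by at least one.* Write $Z=D+VMV^T$, and put
$$J=\{j\ge1\mid D^{(j)}|_U\ne0\},\qquad B=\bigcup_{j\in J}B_j,\qquad\Sigma=\sum_{j\in J}(2r(B_j)-1).$$
The new distinguished set is $B_0\cup B$. The form $Z_0=(D^{(0)}+VMV^T)|_U$ depends only on $W=B_0\cup\mathcal V$. By (7), (8) and $r'(B_0\cup B)\le r(B_0)+r'(B)$,
$$r'(B_0\cup B)+r'(B\cup W)-\dim U'\le\Sigma+r(B_0)+r(W)-\dim U.$$
Thus $\Psi$ does not increase.

Moreover, $Z_0\ne0$, since otherwise the step would be diagonal. We may therefore apply (9) with $W$ counted as one more set alongside the $B_j$, $j\in J$. This gives
$$2r'(B\cup W)-\dim U'\le\Sigma+2r(W)-1-\dim U.$$
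Since $\Psi+h=\sum_{j\ge1}(2r(B_j)-1)+2r(B_0\cup\mathcal V)-\dim U$, the claim follows.

*There are at most $\nu$ non-diagonal steps.* Let $\mathcal A$ be the span of the diagonal matrices and the $A_i$, so that $\mathcal L\subseteq\mathcal A$. Let $\mathcal A(U)$ consist of those $Z\in\mathcal A$ for which $Z|_U$ is the restriction of a diagonal matrix. This subspace has codimension at most $\nu$ in $\mathcal A$, and can only grow as $U$ shrinks. It grows strictly at a non-diagonal step, because $Z\notin\mathcal A(U)$ while $Z|_{U'}=0$.

The first two claims allow at most $\rho_\Omega-\delta$ diagonal steps, and at most $2\rho_\Omega-\delta$ steps in all. Together with the third, they bound the length $\ell$ of the sequence by
$$\ell\le\rho_\Omega+\min\{\nu,\rho_\Omega\}-\delta.\tag{10}$$

Now start from $\Re^n$. Choose a matrix of maximum rank in $\mathcal L\cap S^n_+$, and let $U_1$ be its kernel. Every matrix in $\mathcal L\cap S^n_+$ vanishes on $U_1$, since otherwise adding it would increase the rank. The space $\mathcal L$ contains all diagonal matrices supported outside $\Omega$, so $U_1\subseteq\Re^\Omega$.

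If $U_1\ne\Re^\Omega$, the chosen matrix gives a step to $U_1$ from both $\Re^n$ and $\Re^\Omega$. Continuing to $U^*$ by (F1), we obtain the result from (10).

If $U_1=\Re^\Omega$, take a sequence of $\ell$ steps from $\Re^\Omega$ to $U^*$. The singularity degree is at most $\ell+1$. The result is clear if $\ell=0$, and follows from (10) if $\rho_\Omega<\rho$ or $\delta=1$.

Suppose then that $\ell\ge1$, $\rho_\Omega=\rho$ and $\delta=0$. The first step from $\Re^\Omega$ is non-diagonal, because a nonzero positive semi-definite diagonal form on $\Re^\Omega$ would force a coordinate to vanish, contrary to (6). Let $Z=D+VMV^T$ be the decomposition used at that step. Since $B_0$ stays empty, $D_{ii}=0$ for all $i\in\Omega$. Hence $D\in\mathcal L$, and so $VMV^T\in\mathcal L$. The form $VMV^T$ is positive semi-definite and nonzero on $\Re^\Omega$. As $V^T$ maps $\Re^\Omega$ onto $\Re^\rho$, we get $M\in S^\rho_+$. Thus $VMV^T$ lies in $\mathcal L\cap S^n_+$ and does not vanish on $U_1$, a contradiction. **QED**

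We turn to the matching example. Like Sturm's example [13, Example 2], it amplifies an error by repeated square roots. Its links are flattened triangles, whose use to force successive degeneracies is familiar from rigidity theory [4]. A link with its own non-diagonal constraint takes a fourth root, and every other link takes a square root.

**Proposition 2.4** *Let $\theta=\theta(\nu,\rho)$, $n\ge6\rho+1$ and $\lambda,\Gamma>0$. There is an instance of (3) of type $(\nu,\rho)$, with $\mathcal C$ bounded and containing a positive definite matrix, that has the following properties.*

*(a) All optimal solutions $X^*$ have the same diagonal, which has $3\rho$ nonzero entries. At every non-optimal feasible point, the other $n-3\rho$ diagonal entries are all positive.*

*(b) For each $x\in(0,1]$ with $2\Gamma x^\theta\le\lambda$, there is an $X\in\mathcal C$ such that, for every admissible family and every $\alpha$,*
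$$F_\alpha(X)-F_\alpha(X^*)\le n\varphi_\alpha(x)-\Gamma\varphi'_\alpha(\lambda)x^\theta.\tag{11}$$

**Proof:** Put $\mu=\min\{\nu,\rho\}$. Regard $X\in S^n_+$ as the Gram matrix of vectors
$$u_j,v_j,w_j\quad(1\le j\le\rho),\qquad g,\qquad z_i\quad(1\le i\le n-3\rho-1).$$
Write $s_j=u_j+v_j+w_j$ and $y_j=\|u_j\|^2-\|v_j\|^2$. Impose the following equations, which are linear in $X$:
$$\begin{array}{ll}
\|u_j\|^2+\|v_j\|^2=2, & 1\le j\le\rho,\\[2pt]
\|s_1\|^2-\sum_{j>\mu}\|s_j\|^2=4, & \\[2pt]
\|s_j\|^2=y_{j-1},\quad\|w_j\|^2=4, & 2\le j\le\mu,\\[2pt]
\|w_j\|^2=4-y_{j-1}, & \mu<j\le\rho,\\[2pt]
\|g\|^2=\lambda-\Gamma y_\rho, & \\[2pt]
\|z_i\|^2=\|w_1\|^2, & 1\le i\le n-3\rho-1.
\end{array}\tag{12}$$
Only the $\mu$ equations involving the $s_j$ are non-diagonal. Taking the indicator vectors of the $\rho$ triples as the columns of $V$ shows that the data are of type $(\nu,\rho)$.

The first line bounds $u_j$, $v_j$ and $y_j$. Hence $g$ and the $w_j$, $j\ge2$, are bounded. The second line then bounds $s_1$, and therefore $w_1$ and the $z_i$. Thus $\mathcal C$ is bounded.

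*Strict feasibility.* For small $y>0$, prescribe the diagonal of $X$ by setting all $y_j=y$ and $\|w_1\|^2=4$ and using the diagonal equations in (12). This diagonal is positive. Let $\xi_j=(\|u_j\|,\|v_j\|,-\|w_j\|)^T$. Take $X$ block diagonal, with scalar blocks for $g$ and the $z_i$, and with the block
$$(1-\sigma_j)\,\xi_j\xi_j^T+\sigma_j\,\mathrm{Diag}(\mathrm{diag}(\xi_j\xi_j^T))$$
for the $j$th triple. The sum of the entries of this block is $\|s_j\|^2$. It is $O(y^2)$ at $\sigma_j=0$ and at least $6-y$ at $\sigma_j=1$. We can therefore choose $\sigma_j\in(0,1)$ so that $\|s_j\|^2=y$ for $j\ge2$ and $\|s_1\|^2=4+(\rho-\mu)y$. The resulting matrix is feasible and positive definite.

*A feasible curve.* Let $0\le t\le1/2$ with $4\Gamma t\le\lambda$. Put $t_\rho=t$. For $j=\rho,\dots,2$, define $t_{j-1}\in[0,\pi/4]$ by
$$2\sin2t_{j-1}=\begin{cases}(2-2\cos t_j)^2,&j\le\mu,\\ 4\sin^2t_j,&j>\mu.\end{cases}$$
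Since $\sin2\tau\ge\tau$ on $[0,\pi/4]$, we have $2t_{j-1}\le(2t_j)^4$ in the first case and $2t_{j-1}\le(2t_j)^2$ in the second. By induction, all $t_j$ are well defined and at most $1/2$. Take the one-dimensional vectors
$$u_j=\cos t_j+\sin t_j,\qquad v_j=\cos t_j-\sin t_j,\qquad
w_j=\begin{cases}2-2\cos t_1,&j=1,\\-2,&2\le j\le\mu,\\-2\cos t_j,&j>\mu.\end{cases}$$
Then $y_j=2\sin2t_j$, $s_1=2$, and $s_j=0$ for $j>\mu$. With $g=(\lambda-\Gamma y_\rho)^{1/2}$ and $z_i=w_1$, all of (12) holds. Call this feasible matrix $X(t)$. It satisfies
$$2t\le y_\rho\le4t,\qquad w_1^2\le(2t_1)^4\le(2t)^{4^\mu2^{\rho-\mu}}=(2t)^{1/\theta}.\tag{13}$$

*Proof of (a).* Consider any feasible point with $w_1=0$, such as $X(0)$. The parallelogram law gives
$$\|u_j+v_j\|^2+\|u_j-v_j\|^2=4.$$
The second line of (12) thus becomes $\|u_1-v_1\|^2+\sum_{j>\mu}\|s_j\|^2=0$. So $y_1=0$, and $s_j=0$ for $j>\mu$.

Suppose $y_{j-1}=0$. Whether $j\le\mu$ or $j>\mu$, we then have $s_j=0$ and $\|w_j\|=2$. Hence $\|u_j+v_j\|=2$, so $u_j=v_j$ and $y_j=0$. By induction, the diagonal is given by
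$$\|u_j\|^2=\|v_j\|^2=1,\qquad\|w_j\|^2=4\ \ (j\ge2),\qquad\|g\|^2=\lambda,\qquad w_1=z_i=0.$$
It has $3\rho$ nonzero entries. If instead $w_1\ne0$, then $w_1$ and the $z_i$ already give $n-3\rho>3\rho$ nonzero entries. This proves (a).

*Proof of (b).* Take $X=X(t)$ with $2t=x^\theta$, and compare its diagonal with that of $X^*$. By concavity, $\varphi_\alpha(u_j^2)+\varphi_\alpha(v_j^2)\le2\varphi_\alpha(1)$. For $j\ge2$ we have $w_j^2\le4$. By (13), $w_1$ and the $z_i$ together contribute at most $n\varphi_\alpha(x)$, while
$$\varphi_\alpha(g^2)\le\varphi_\alpha(\lambda)-\Gamma\varphi_\alpha'(\lambda)x^\theta.$$
Adding these estimates gives (11). **QED**

We can now prove the main theorem.

**Theorem 2.1** *Let $\nu,\rho\ge1$ and $\theta=2^{-(\rho+\min\{\nu,\rho\})}$. An admissible family is exact on every instance of (3) of type $(\nu,\rho)$ with bounded feasible set if and only if it has $(H_\theta)$.*

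*If $(H_\theta)$ fails, then for every $n\ge6\rho+1$ there is such an instance, strictly feasible and with optimal value $3\rho$, and a sequence $\alpha_l\to0^+$ along which every minimizer of (2) has $n$ nonzero diagonal entries.*

**Proof:** Assume $(H_\theta)$, and suppose that exactness fails on some bounded instance. Then there are $\alpha_l\to0^+$ and minimizers $X_l$ that do not solve (3). After passing to a subsequence, $X_l\to\bar X$, and $\bar X$ solves (3) by Proposition 2.1.

Let $\Omega$ be the support of $\mathrm{diag}(\bar X)$. Since $X_l$ is not optimal, it has a positive diagonal entry outside $\Omega$. Thus $\varepsilon_l=\max_{i\notin\Omega}(X_l)_{ii}$ is positive and tends to zero. By Proposition 2.3 and (F2), there are solutions $X_l'$ of (5) with
$$\|X_l-X_l'\|_F\le\kappa\varepsilon_l^\theta.$$
Choose $\lambda>0$ smaller than every $\bar X_{ii}$, $i\in\Omega$. For large $l$ we have $(X_l)_{ii}\ge\lambda$ on $\Omega$, and concavity gives
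$$0\le F_{\alpha_l}(X_l')-F_{\alpha_l}(X_l)\le n\kappa\,\varphi_{\alpha_l}'(\lambda)\varepsilon_l^\theta-\varphi_{\alpha_l}(\varepsilon_l).$$
By $(H_\theta)$, the right-hand side is negative for large $l$, a contradiction.

Now assume that $(H_\theta)$ fails. Then there are $\lambda,K>0$, $\alpha_l\to0^+$ and $x_l\in(0,1]$ with
$$\varphi_{\alpha_l}(x_l)\le K\varphi_{\alpha_l}'(\lambda)x_l^\theta.\tag{14}$$
The right-hand side tends to zero by (4). Since each $\varphi_{\alpha_l}$ is increasing and $\varphi_{\alpha_l}(x)\to1$ for every fixed $x>0$, it follows that $x_l\to0$.

Apply Proposition 2.4 with this $\lambda$ and $\Gamma=2nK$. For large $l$, (11) applies with $x=x_l$, and its right-hand side is negative. Hence no minimizer of $F_{\alpha_l}$ solves (3). By part (a) of that proposition, every minimizer is positive at the $n-3\rho$ diagonal positions where the optimal solutions vanish.

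Finally, $\mathcal C$ is compact, and by Proposition 2.1 every cluster point of any sequence of these minimizers has the optimal diagonal. So, for large $l$, every minimizer is also positive at the other $3\rho$ positions. **QED**

### 2.1 An Example of $f^\alpha$

For $0<p\le1$, the family $f^\alpha(x)=\log(x^p+\alpha)$ is admissible. The choice $p=1$ is the logarithmic penalty of [6, 12].

**Corollary 2.1** *Let $\nu,\rho\ge1$ and $0<p\le1$. The family $\log(x^p+\alpha)$ is exact on every bounded instance of (3) of type $(\nu,\rho)$ if and only if $p\le\theta(\nu,\rho)$. There is one such instance on which no minimizer of (2) solves (3) for any $p>\theta(\nu,\rho)$ and any $\alpha\in(0,1]$.*

**Proof:** Put $\theta=\theta(\nu,\rho)$. We have $(f^\alpha)'(\lambda)\le p/\lambda$. If $p\le\theta$ and $0<x\le1$, then
$$f^\alpha(x)-f^\alpha(0)=\log(1+x^p/\alpha)\ge x^p\log(1+1/\alpha)\ge x^\theta\log(1+1/\alpha).$$
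So $(H_\theta)$ holds, and Theorem 2.1 applies.

If $p>\theta$, then $\varphi_\alpha(x)=o(x^\theta)$ as $x\to0^+$, for each fixed $\alpha$. In Proposition 2.4 with $\lambda=\Gamma=1$, the right-hand side of (11) is therefore negative for small $x$. **QED**

The last argument applies to every admissible family whose members have finite slope at zero. This includes both examples in [12].

Boundedness cannot be dropped from Corollary 2.1. Consider the instance of type $(1,1)$ in $S^6$ given by
$$X_{12}=1,\qquad X_{22}=X_{33}=X_{44}=X_{55},\qquad X_{66}=X_{11}-1.$$
The solutions of (3) have $X_{11}=1$ and $X_{22}\ge1$, so their value in (2) is at least $\log\alpha$. A feasible point with $X_{11}=\alpha^{-1/p}$ and $X_{22}=\alpha^{1/p}$ has value at most $2\log\alpha+6\log2$. Thus exactness fails for every $p$.

On any bounded part of this feasible set, the value is at least $\log\alpha-O(1)$. The minimizers are therefore unbounded as $\alpha\to0^+$. With $p=1$, this shows that the boundedness assertion of [12, Theorem 2.1], in the version cited, needs an additional hypothesis. We have not used that assertion.

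## 3 A Related Problem

At the other end of (1) is the case $N=1$:
$$\min_{X\in\mathcal C}\ \mathrm{rank}(X).\tag{15}$$
Here the matrices of rank at most a given number need not form a face of $S^n_+$, and Proposition 2.3 gives no information. In fact, type $(1,1)$ already demands as much of the penalty as arbitrary data do.

**Theorem 3.1** *For an admissible family, the following are equivalent.*

*(a) It has $(H_\theta)$ for every $\theta\in(0,1]$.*

*(b) It is exact on every instance of (1) with bounded feasible set.*

*(c) It is exact on every bounded, strictly feasible instance of (15) in which one $A_i$ has rank one and all the others are diagonal.*

**Proof:** That (a) implies (b) is a routine use of the Łojasiewicz inequality. As in Theorem 2.1, suppose that non-optimal minimizers $X_l$ converge to an optimal $\bar X$. For each block, select the positions in the ordered list of eigenvalues at which $\bar X_{kk}$ has a zero. Let $\varepsilon(X)$ be the largest eigenvalue of a block of $X$ in a selected position.

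The function $\varepsilon$ is continuous and semi-algebraic. Its zero set $\mathcal C_0$ in $\mathcal C$ is nonempty and consists of optimal solutions. Since $\mathcal C$ is compact, [2, Corollary 2.6.7] gives $\kappa>0$ and $\theta\in(0,1]$ with
$$\mathrm{dist}(X,\mathcal C_0)\le\kappa\,\varepsilon(X)^\theta\qquad(X\in\mathcal C).$$
Put $\varepsilon_l=\varepsilon(X_l)$, which is positive and tends to zero. Let $X_l'$ be a point of $\mathcal C_0$ nearest to $X_l$. Choose $\lambda>0$ below all positive eigenvalues of the blocks of $\bar X$. Ordered eigenvalues are 1-Lipschitz, so for large $l$,
$$0\le F_{\alpha_l}(X_l')-F_{\alpha_l}(X_l)\le n\kappa\,\varphi'_{\alpha_l}(\lambda)\varepsilon_l^\theta-\varphi_{\alpha_l}(\varepsilon_l).$$
This contradicts $(H_\theta)$.

Clearly (b) implies (c). To show that (c) implies (a), suppose that some $(H_\theta)$ fails. Take $\lambda$, $K$, $\alpha_l$ and $x_l\to0$ as in (14). Fix an odd integer $q\ge\max\{3,1/\theta\}$, and put
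$$a_i=(-1)^{i+1}\binom qi\quad(1\le i\le q),\qquad\eta(t)=1-\sum_{i=1}^qa_i\sqrt{1-it}.$$

The sum $\sum_{i=0}^q(-1)^i\binom qi i^k$ is zero for $0\le k<q$, and is $-q!$ for $k=q$. All nonconstant Taylor coefficients of $\sqrt{1-s}$ are negative. Hence $\eta(t)=c_qt^q+O(t^{q+1})$ with $c_q>0$. Also, each of the finitely many functions $\sum_i\pm a_i\sqrt{1-it}$ is analytic for $t<1/q$. None is constant, because its derivative is unbounded as $t\uparrow1/q$.

There are therefore $\tau_0\in(0,1/(2q)]$ and $c>0$, depending only on $q$ and $\lambda$, such that for $0<t\le\tau_0$,
$$0<\eta(t)<\tfrac12,\qquad2\lambda\eta(t)\le(ct)^q,\qquad\Big|\sum_{i=1}^q\pm a_i\sqrt{1-it}\Big|\ne1\ \text{ for all signs}.\tag{16}$$

Let $n=q+3$, and extend $a=(a_i)$ by three zeros. Choose $\Gamma>nKc(q+2)/\lambda$, and put
$$\tau=\min\{\tau_0,1/\Gamma\},\qquad\gamma=\frac{\lambda}{q+1+\tau},$$
$$d(t)=(1-t,\ 1-2t,\ \dots,\ 1-qt,\ 1-\Gamma t,\ t,\ \tau-t).$$
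Define $\mathcal C$ by
$$X\in S^n_+,\qquad a^TXa=\gamma,\qquad\mathrm{diag}(X)\in\{\gamma d(t)\mid t\in\Re\}.$$
The last condition places the diagonal on an affine line, so it is a system of diagonal constraints. Nonnegativity forces $0\le t\le\tau$, and thus $\mathcal C$ is bounded. Moreover, $\mathrm{Tr}X\le\lambda-\gamma\Gamma t$, with $\mathrm{Tr}X=\lambda$ when $t=0$.

Let $u(t)$ be the entrywise square root of $d(t)$. The matrix $\gamma u(0)u(0)^T$ is feasible, so the optimal value of (15) is one. By (16), every feasible matrix of rank one has $t=0$. Its objective value in $F_\alpha$ is therefore $\varphi_\alpha(\lambda)$.

For $0<t<\tau$, put
$$X(t)=\gamma\big[(1-\sigma)u(t)u(t)^T+\sigma\,\mathrm{Diag}(d(t))\big],\qquad
\sigma=\frac{1-(1-\eta(t))^2}{\sum_ia_i^2d_i(t)-(1-\eta(t))^2}.$$
The denominator is at least $q^2/2-1\ge1$, so $0<\sigma\le2\eta(t)<1$. Since $a^Tu(t)=1-\eta(t)$, the matrix $X(t)$ is feasible. It is also positive definite.

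The entries of $d(t)$ are at most one. Hence all eigenvalues of $X(t)$ except the largest are at most $\gamma\sigma\le(ct)^q$. The largest is at most $\lambda-\gamma\Gamma t$. Take $t=x_l^{1/q}/c$, which lies in $(0,\tau)$ for large $l$. Using (14), $x_l^\theta\le x_l^{1/q}$ and $\gamma\ge\lambda/(q+2)$, we obtain
$$F_{\alpha_l}(X(t))-\varphi_{\alpha_l}(\lambda)\le\Big(nK-\frac{\gamma\Gamma}{c}\Big)\varphi'_{\alpha_l}(\lambda)\,x_l^{1/q}<0.$$
So no minimizer of $F_{\alpha_l}$ has rank one, and (c) fails. **QED**

The family $\log(x^p+\alpha)$ fails $(H_\theta)$ for $\theta<p$. Thus no fixed $p\in(0,1]$ is exact on all the instances in (c).

## 4 Conclusion

On bounded feasible sets, the exactness theorem of [12] extends from diagonal data to data of type $(\nu,\rho)$ for precisely those admissible penalties that have $(H_\theta)$ with $\theta=2^{-(\rho+\min\{\nu,\rho\})}$ (Theorem 2.1 and Corollary 2.1). The critical exponent is $2^{-(\rho+1)}$ for one non-diagonal constraint. It halves with each further one until it reaches $4^{-\rho}$, and then stays constant. For the rank objective, a single rank one constraint leaves no positive exponent that works in all dimensions (Theorem 3.1).

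These results concern global minimizers and give no estimate of the threshold $\alpha_0$. It would be useful to know whether, for fixed $\rho$, rational data and the penalty of Corollary 2.1 with $p=\theta(\nu,\rho)$, one can take $\log(1/\alpha_0)$ polynomial in the input size.
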